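# Nearly linear bounds on the expected number of critical points of the TDoA localization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local solvers for least squares (LS) Time-Difference-of-Arrival (TDoA) localization aim at critical points, and Bézout's bound on the number of such points is exponential in the number $N$ of sensors. We prove a nearly linear bound under noise. Fix the dimension $n\ge2$ and take any array of distinct sensors that does not lie in a hyperplane. If the arrival times carry independent Gaussian errors of standard deviation $\sigma$, the expected number of critical points is $\mathcal O(N\log^n(N(2+D/\sigma)))$. The array enters only through $N$ and its diameter $D$. For every measurement vector, a similar bound holds for the number of disjoint wells of a given depth. For white noise on the differences, the region where the Jacobian is well conditioned contains only $\sqrt N(1+D/\sigma)$ critical points on average, up to logarithmic factors. We construct arrays that attain these bounds up to logarithmic factors in suitable noise ranges. In particular, exact measurements can produce order $N/\log^2N$ non-global local minimizers, already in the plane.

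**Keywords:** Critical points; Non-convex optimization; Non-smooth optimization; Smoothed analysis; Source localization; Time difference of arrival

## 1. Introduction

In Time-Difference-of-Arrival (TDoA) localization, synchronized sensors at known positions record a signal whose emission time is unknown. The emitter is then located from the differences of the arrival times. The technique is standard in radar, acoustics and wireless positioning, and its basic estimator minimizes a least squares (LS) function that is non-convex, non-smooth and non-coercive [1,2].

Gur, Amar and Sabach [1] minimized this function directly with the T-NAM algorithm, and proved that every bounded run converges to a critical point. How much this guarantee says depends on how many critical points there are. The gradient contains $N$ different square roots, so a direct algebraic count allows exponentially many. We show that measurement noise reduces the expected number to nearly linear, with no dependence on how well the sensors are placed, and that the linear rate cannot be improved.

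The rest of Section 1 states the problem, reviews earlier work and lists the results. Section 2 reformulates the critical point equations, and Section 3 proves the main bound. Section 4 improves it in the well-conditioned region, Section 5 gives lower bounds, and Section 6 concludes.

### 1.1. Least squares problem formulation

Let $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^n$, $n\ge2$, be the sensor locations, and let $D$ be their diameter. Write $\Omega=\mathbb R^n\setminus\{\mathbf p_1,\dots,\mathbf p_N\}$, $r_i(\mathbf s)=\|\mathbf s-\mathbf p_i\|$ and $\mathbf u_i=\nabla r_i$. With sensor 1 as the reference, put $\tau_i=r_i-r_1$ for $i\ge2$. Given measurements $\mathbf d\in\mathbb R^{N-1}$ and a positive definite matrix $\mathbf W$, we consider

$$\min_{\mathbf s\in\mathbb R^n}\ F(\mathbf s)\equiv\tfrac12(\boldsymbol\tau(\mathbf s)-\mathbf d)^T\mathbf W(\boldsymbol\tau(\mathbf s)-\mathbf d).\tag{LS}$$

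The choice $\mathbf W=\mathbf I$ gives the problem of [1]. The inverse noise covariance gives the Gaussian maximum likelihood (ML) problem.

A point is *critical* if the limiting sub-differential of $F$ there contains $\mathbf 0$. On $\Omega$ this means

$$\mathbf J(\mathbf s)^T\mathbf W(\boldsymbol\tau(\mathbf s)-\mathbf d)=\mathbf 0,\tag{1}$$

where $\mathbf J$ is the Jacobian of $\boldsymbol\tau$. A critical point in $\Omega$ is *non-degenerate* if the Hessian of $F$ is invertible there. We denote the number of all critical points by $\nu$. A bounded open set $U$ is a *well of depth* $\eta>0$ if $\min_{\partial U}F\ge\min_{\overline U}F+\eta$. Every well contains a local minimizer.

We use two noise models, with times expressed in units of distance.

- **(G)** The reference is fixed and $\mathbf d\sim\mathrm{Normal}(\boldsymbol\mu,\boldsymbol\Sigma)$. The mean is arbitrary, and $\sigma^2>0$ is the smallest eigenvalue of $\boldsymbol\Sigma$.
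- **(FA)** The arrival times $t_i\sim\mathrm{Normal}(\theta_i,\sigma^2)$ are independent, and $|\theta_i-\theta_l|\le D$ for all $i,l$, as holds for any true source. The reference $j$ is the sensor with the first arrival, $d_i=t_i-t_j$, and $\mathbf W=\mathbf I$. This is the model of [1].

**Assumption 1.** The sensors are distinct and do not lie in a hyperplane.

Some condition of this kind is needed. For a collinear array in $\mathbb R^3$, critical points off the line come in circles. Throughout, $C$ and $c$ denote positive constants that depend only on $n$ and may change from line to line.

### 1.2. Existing works

Related results fall into three groups.

#### 1.2.1. Local and lifted landscapes

Liu, Pun and So [3] proved that the TDoA likelihood objective is strongly convex near its minimizer, under assumptions on the noise. Zeng et al. [4] showed that, for large identifiable arrays, the objective approaches a function with a unique and non-degenerate global minimizer. For objectives built from squared distances, extra dimensions can remove local minimizers [5,6]. These works do not count the critical points of Problem (LS).

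#### 1.2.2. Worst-case counts

The closest work is that of Pun and So [7]. They characterize the critical points of the time-of-arrival problem, in which the emission time is known, and bound their number under a mild condition on the noise. For Problem (LS) with $\mathbf W=\mathbf I$, Bézout's theorem bounds the number of non-degenerate critical points by $2^{\mathcal O(N)}$. We know of no earlier sub-exponential bound, in the worst case or on average. The analogous question for $N$ point charges goes back to Maxwell, and the bound in [8] is also at least exponential.

#### 1.2.3. Average and coarse counts

The expected number of critical points of the distance from a random point to a variety is studied in [9]. Random coefficients are known to give polynomial bounds for sparse polynomial systems in fixed dimension [10]. Combining polynomial approximation with Bézout's theorem is an idea of Yomdin [11], and it is used in [12] to count deep nodal domains.

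We also borrow net hierarchies [13], the near and far expansions of the fast multipole method [14], barycentric spanners [15] and kernels of point sets [16]. The main new ingredient is Proposition 1, which solves (1) for $n$ of the measurements with bounds that stay uniform as $\mathbf J$ becomes singular.

### 1.3. Our contributions

All upper bounds below require Assumption 1 and treat $n$ as fixed. We write $\Xi=\log(N(2+D/\sigma))$.

1. In model (FA) we prove $\mathbb E\,\nu\le CN\Xi^n$, and we prove a similar bound in model (G) for every $\mathbf W$ (Theorem 1). Neither bound involves the sensor spacing or the conditioning of the array. The count covers all of $\mathbb R^n$, including the far field.
2. For $\mathbf W=\mathbf I$ and every $\mathbf d$, the number of disjoint wells of depth $\eta$ is nearly linear in $N$ and polylogarithmic in $1/\eta$ (Corollary 1).
3. For $\mathbf W=\mathbf I$ and white noise, the expected count in the region $\Omega_\lambda=\{\mathbf s\in\Omega:\mathbf J^T\mathbf J\succeq\lambda N\mathbf I\}$ grows only like $\sqrt N$, up to logarithms, when $\lambda$ and $D/\sigma$ are fixed (Theorem 2).
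4. We construct arrays that nearly attain these bounds with measurements generated by a true source (Theorem 3).

**Table 1.** Bounds for Problem (LS) with $\mathbf W=\mathbf I$.

| Result | Data | Quantity | Bound |
|---|---|---|---|
| Bézout | any | non-degenerate critical points | $\le2^{CN}$ |
| Theorem 1 | (FA) | $\mathbb E\,\nu$ | $\le CN\Xi^n$ |
| Theorem 2 | white noise, $\lVert\boldsymbol\mu\rVert_\infty\le D$ | expected count in $\Omega_\lambda$ | $\le C\lambda^{-(n+3)/2}\sqrt N(1+D/\sigma)\Xi^{n+1}$ |
| Theorem 3(i) | exact, for a suitable array | non-global local minimizers | $\ge cN/\log^2N$ |

## 2. Analytic reformulation of the critical point equations

In this section we cover $\Omega$, up to a negligible set, by $\mathcal O(N)$ pieces. On each piece, (1) becomes an analytic equation in boundedly many simple functions of $\mathbf s$.

### 2.1. Elementary maps and cells

A map $\mathbf y$ on an open set $U\subseteq\mathbb R^n$ is *elementary of length* $L$ if it is computed from $\mathbf s$ and real constants by at most $L$ operations. The allowed operations are addition, subtraction, multiplication, division by a quantity that does not vanish on $U$, and the square root of a quantity that is positive on $U$.

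If $P_1,\dots,P_n$ are polynomials of degrees at most $k_1,\dots,k_n\ge1$, then for every $\mathbf z\in\mathbb R^n$,

$$\#\{\text{non-degenerate solutions }\mathbf s\in U\text{ of }\mathbf P(\mathbf y(\mathbf s))=\mathbf z\}\le2^Lk_1\cdots k_n.\tag{2}$$

To see this, introduce one unknown and one equation of degree at most two for each operation. The Jacobian of these equations in the new unknowns is triangular and invertible. Hence a non-degenerate solution lifts to a non-degenerate solution of a square polynomial system. By Bézout's theorem, the number of those is at most the product of the degrees [17].

We write $\mathcal H(M)$ for the class of functions that are holomorphic on a polydisc $\{|y_k|<2\text{ for all }k\}$, real at its real points, and bounded there by $M$ in modulus. The *unit cube* is $\{\mathbf y\text{ real}:\|\mathbf y\|_\infty\le1\}$.

Fix $\Lambda=1000\sqrt n$, and consider a shell
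$$\mathcal A=\{\mathbf s:a<\|\mathbf s-\mathbf o\|<b\},\qquad 0\le a<b\le\infty.$$
Sensor $l$ is *inner* if $\|\mathbf p_l-\mathbf o\|\le a/\Lambda$, and *outer* if $\|\mathbf p_l-\mathbf o\|\ge\Lambda b$. The shell is a *cell* for a set $R$ of sensors if every sensor of $R$ is inner or outer, and $\mathbf o$ is within $1024\Lambda D$ of some sensor. The following lemma is proved in Appendix A.

**Lemma 1.** *For every non-empty set $R$ of sensors, there are at most $C|R|$ cells for $R$ that cover all but finitely many points of $\mathbb R^n$.*

On a cell, put $\rho=\|\mathbf s-\mathbf o\|$ and
$$\mathbf y_0=(\mathbf e,\zeta,\chi)=\big((\mathbf s-\mathbf o)/\rho,\ a/\rho,\ \rho/b\big),$$
with $\chi=0$ if $b=\infty$. This map is elementary of length $C$ and takes values in the unit cube. Let $\varrho_l=\rho$ for an inner sensor and $\varrho_l=\|\mathbf p_l-\mathbf o\|$ for an outer one.

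**Lemma 2.** *Let each of the sensors $l$ and $j$ be inner or outer for a cell. On the cell, $r_l=\varrho_l\sqrt{1+\eta_l}$, and as functions of $\mathbf y_0$ we have $\eta_l\in\mathcal H(1/100)$ and $r_l-r_j\in\mathcal H(CD)$. The entries of $\mathbf u_l$ belong to $\mathcal H(C)$.*

**Proof.** If $l$ is outer, let $\boldsymbol\omega=(\mathbf o-\mathbf p_l)/\varrho_l$ and $\delta=b/\varrho_l\le1/\Lambda$. Then
$$(\mathbf s-\mathbf p_l)/\varrho_l=\boldsymbol\omega+\delta\chi\mathbf e,\qquad \eta_l=2\delta\chi\,\mathbf e^T\boldsymbol\omega+\delta^2\chi^2.$$
If $l$ is inner, let $\boldsymbol\pi=(\mathbf o-\mathbf p_l)/a$, with $\boldsymbol\pi=\mathbf 0$ when $a=0$. Then $\|\boldsymbol\pi\|\le1/\Lambda$ and
$$(\mathbf s-\mathbf p_l)/\varrho_l=\mathbf e+\zeta\boldsymbol\pi,\qquad \eta_l=2\zeta\,\mathbf e^T\boldsymbol\pi+\zeta^2\|\boldsymbol\pi\|^2.$$
In both cases $|\eta_l|\le8\sqrt n/\Lambda+4/\Lambda^2\le1/100$ on the polydisc. The claim on $\mathbf u_l$ follows.

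For an outer sensor, $\varrho_l\le CD$, so $r_l\in\mathcal H(CD)$. For an inner sensor,
$$r_l-\rho=\frac{(2\mathbf e+\zeta\boldsymbol\pi)^T(\mathbf o-\mathbf p_l)}{1+\sqrt{1+\eta_l}}\in\mathcal H(CD).$$
If both sensors are inner, $\rho$ cancels in $r_l-r_j$. If one is outer, then $b\le CD$ and $\rho=b\chi\in\mathcal H(CD)$. □

### 2.2. A bounded set of sensors controls all gradients

Call $\mathbf s\in\Omega$ *regular* if $\mathbf J(\mathbf s)$ has rank $n$. This does not depend on the reference. At a regular point, $n$ of the gradients form a basis, and (1) can be solved for the corresponding measurements. The next result shows that the basis can be chosen so that all coefficients are uniformly analytic, however close $\mathbf J$ is to being singular.

**Proposition 1.** *Let $\mathcal A$ be a cell for the whole array. There is a set $\mathcal K$ of at most $C$ sensors, called the core of $\mathcal A$, with the following property. For every reference $j$, with $\tau_l=r_l-r_j$, the regular points of $\mathcal A$ split into at most $C$ Borel pieces. Each piece has a set $I\subseteq\mathcal K\setminus\{j\}$ of size $n$, and an elementary map $\mathbf y$ of length $C$ that sends the piece into the unit cube. On the piece, the vectors $\nabla\tau_i$, $i\in I$, are linearly independent, and for all $l\ne j$,*

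$$\tau_l=T_l(\mathbf y),\qquad\nabla\tau_l=\sum_{i\in I}G_{li}(\mathbf y)\nabla\tau_i,\qquad T_l\in\mathcal H(CD),\quad G_{li}\in\mathcal H(C).\tag{3}$$

**Proof.** *Step 1: the core.* Put $w_l=\varrho_l$ for outer sensors and $w_l=1$ for inner sensors. In each of the two classes, make three selections.

- Among the vectors $(1,\mathbf p_l)/w_l$, choose a basis of their span that has maximal volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in this basis.
- Cut the cube of these coordinates into subcubes of side at most $1/(4n+4)$, and choose one sensor from each occupied subcube.
- Choose a basis of maximal volume among the vectors $\mathbf m(\mathbf p_l)/w_l^2$, where $\mathbf m$ lists the monomials of degree at most two.

Let $\mathcal K$ consist of all chosen sensors. For $\mathbf s\in\mathcal A$ and $(\mathbf v,\beta)\in\mathbb R^n\times\mathbb R$, define

$$L_l=\mathbf u_l^T\mathbf v-\beta,\qquad A_l=\frac{(\mathbf s-\mathbf p_l)^T\mathbf v}{\varrho_l},\qquad Q_l=\frac{((\mathbf s-\mathbf p_l)^T\mathbf v)^2-\beta^2r_l^2}{\varrho_l^2}.$$

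By Lemma 2,
$$A_l=\sqrt{1+\eta_l}\,\mathbf u_l^T\mathbf v,\qquad Q_l=(1+\eta_l)L_l(L_l+2\beta).$$

The numerators of $A_l$ and $Q_l$ are polynomials in $\mathbf p_l$ of degrees at most one and two, with coefficients that do not depend on $l$. The ratio $\varrho_l/w_l$ is the same throughout each class. Therefore

$$A_l=\sum_{i\in\mathcal K}\alpha_{li}A_i,\qquad Q_l=\sum_{i\in\mathcal K}\alpha'_{li}Q_i,\tag{4}$$

where $\alpha_{li},\alpha'_{li}\in[-1,1]$ do not depend on $(\mathbf s,\mathbf v,\beta)$. By the second selection, every $l$ has some $l'\in\mathcal K$ with

$$|A_l-A_{l'}|\le\tfrac14\max_{i\in\mathcal K}|A_i|.\tag{5}$$

*Step 2: the core controls all $L_l$.* Suppose that $|L_i|\le1$ for all $i\in\mathcal K$, and let $B=100|\mathcal K|$.

If $|\beta|\le B$, then $|A_i|\le2B$ on $\mathcal K$. By (4),

$$L_l=(1+\eta_l)^{-1/2}\sum_{i\in\mathcal K}\alpha_{li}A_i-\beta.\tag{6}$$

This is a function in $\mathcal H(C)$ of the variables $\big(\mathbf y_0,(A_i/2B)_{i\in\mathcal K},\beta/B\big)$, which lie in the unit cube.

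If $|\beta|>B$, the two terms in (6) are large and nearly cancel, so we use $Q_l$ instead. For $i\in\mathcal K$ we have $0.98\le A_i/\beta\le1.02$. By (5), $A_l/\beta>0$ for every $l$, and so $\mathbf u_l^T\mathbf v/\beta>0$. Also, $q_i\equiv Q_i/(3\beta)\in[-1,1]$ for $i\in\mathcal K$. By (4),

$$X_l\equiv\frac{(\mathbf u_l^T\mathbf v)^2-\beta^2}{\beta}=\frac3{1+\eta_l}\sum_{i\in\mathcal K}\alpha'_{li}q_i.$$

The sign just found gives $\mathbf u_l^T\mathbf v/\beta=\sqrt{1+X_l/\beta}$. Hence

$$L_l=\frac{X_l}{1+\sqrt{1+X_l/\beta}}.\tag{7}$$

Regard (7) as a function of $\big(\mathbf y_0,(q_i)_{i\in\mathcal K},B/\beta\big)$, which again lies in the unit cube. On the polydisc, $|X_l|\le7|\mathcal K|$ and $|X_l/\beta|\le14|\mathcal K|/B<1/2$. So this function also belongs to $\mathcal H(C)$. In both cases, $|L_l|\le C$ for every $l$.

*Step 3: the pieces.* Let $\mathbf s$ be regular. For $\beta=\mathbf u_j^T\mathbf v$ we have $L_l=\nabla\tau_l^T\mathbf v$. If these numbers vanish on $\mathcal K$, then Step 2, applied to all multiples of $\mathbf v$, shows that they vanish for every $l$. Thus $\mathbf v=\mathbf 0$, and the gradients of the core span $\mathbb R^n$.

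Choose $I\subseteq\mathcal K\setminus\{j\}$ of size $n$ to maximize $|\det(\nabla\tau_i)_{i\in I}|$, breaking ties in a fixed order. Let $(\mathbf v^i)_{i\in I}$ be the dual basis, and put $\beta^i=\mathbf u_j^T\mathbf v^i$. Then
$$\nabla\tau_l=\sum_{i\in I}(\nabla\tau_l^T\mathbf v^i)\nabla\tau_i.$$
Cramer's rule gives $|\nabla\tau_k^T\mathbf v^i|\le1$ for $k\in\mathcal K$. So Step 2 applies to each pair $(\mathbf v^i,\beta^i)$.

Split the regular points according to $I$, and according to which $\beta^i$ exceed $B$ in modulus. On each piece, let $\mathbf y$ consist of $\mathbf y_0$ and the variables of Step 2 for the $n$ pairs. It is computed from the sensors in $\mathcal K\cup\{j\}$ alone. So it is elementary of length $C$ on the open subset of $\mathcal A$ where its denominators do not vanish. Formulas (6) and (7) give $G_{li}$, and Lemma 2 gives $T_l$. □

## 3. The expected number of critical points

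We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold. In both noise models, almost surely every critical point in $\Omega$ is non-degenerate. Moreover:*

*(i) In model (G), with $\kappa$ the product of the condition numbers of $\mathbf W$ and $\boldsymbol\Sigma$,*
$$\mathbb E\,\nu\le CN\log^n\Big(\kappa N\Big(2+\frac{D+\|\boldsymbol\mu\|}{\sigma}\Big)\Big).$$

*(ii) In model (FA), $\mathbb E\,\nu\le CN\log^n(N(2+D/\sigma))$.*

**Remark 1.** With a true source, independent arrival time errors and a fixed reference, we have $\boldsymbol\Sigma=\sigma^2(\mathbf I+\mathbf 1\mathbf 1^T)$ and $\|\boldsymbol\mu\|\le\sqrt ND$. Both $\mathbf W=\mathbf I$ and the ML choice $\mathbf W=\boldsymbol\Sigma^{-1}$ have $\kappa\le N^2$. So the bound in (ii) also holds for these two estimators.

The proof needs two more results. The first deals with points that are not regular, and is proved in Appendix B. "Almost every" refers to Lebesgue measure.

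**Lemma 3.** *Fix $\mathbf W$ and a reference.*

*(i) Under Assumption 1, $\mathbf J$ has rank at least $n-1$ on $\Omega$, and for almost every $\mathbf d$ all critical points in $\Omega$ are non-degenerate.*

*(ii) If $N\ge n+2$, then for almost every array and almost every $\mathbf d$, all critical points in $\Omega$ are regular.*

The second counts the solutions on one piece, and is proved in Appendix C. Theorem 1 uses it with $m=0$.

**Proposition 2.** *Let $\mathbf y^0,\dots,\mathbf y^m$ be elementary maps of length $L$ on an open set $U\subseteq\mathbb R^n$. Suppose that each sends a Borel set $E\subseteq U$ into the unit cube. Let $\boldsymbol\Phi=\sum_{l=0}^m\mathbf H^l\circ\mathbf y^l$, where $\mathbf H^l$ has $n$ components in $\mathcal H(M_l)$. If $\boldsymbol\xi$ is a Gaussian vector in $\mathbb R^n$ with any mean and with covariance $\succeq\sigma^2\mathbf I$, then*

$$\mathbb E\,\#\{\mathbf s\in E:\boldsymbol\Phi(\mathbf s)=\boldsymbol\xi\}\le C\,2^{nL}\Big(1+\sum_{l=1}^m\frac{M_l}\sigma\Big)^n\log^n\Big(2+\frac{M_0}\sigma\Big).$$

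We also use the following fact. For $X\ge0$ and $k\le2n$,

$$\mathbb E\log^k(2+X)\le C\log^k(2+\mathbb EX).\tag{8}$$

It follows from Jensen's inequality, since $x\mapsto\log^k(e^k+x)$ is concave on $[0,\infty)$.

**Proof of Theorem 1.** Non-degeneracy follows from Lemma 3(i), applied to each possible reference. The sensors contribute at most $N$ critical points. It remains to count the non-degenerate critical points in $\Omega$.

If $N=n+1$, then $\nabla F$ is elementary of length $C$, and (2) bounds the count by $C$. Let $N\ge n+2$. Non-degenerate critical points persist under small displacements of the sensors, by the implicit function theorem. By Fatou's lemma, with the law of the measurements held fixed, it suffices to treat a dense set of arrays. In model (FA) this only weakens the hypothesis to $|\theta_i-\theta_l|\le2D$. By Lemma 3(ii), we may therefore assume that almost surely all critical points in $\Omega$ are regular.

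Take the $CN$ cells that Lemma 1 gives for the whole array. A fixed point of $\Omega$ is critical with probability zero, because $\mathbf J\ne\mathbf 0$. So the finitely many uncovered points can be ignored.

(i) Scale $\mathbf W$ so that its smallest eigenvalue is 1. Then $\mathbf g=\mathbf W\mathbf d$ has covariance $\succeq\sigma^2\mathbf I$. Consider one piece of one cell. By (3), equation (1) is equivalent on this piece to

$$g_i=(\mathbf W\mathbf T(\mathbf y))_i+\sum_{l\notin I}G_{li}(\mathbf y)\big((\mathbf W\mathbf T(\mathbf y))_l-g_l\big),\qquad i\in I.\tag{9}$$

Condition on $\mathbf g'=(g_l)_{l\notin I}$. The right-hand sides of (9) become fixed functions in $\mathcal H(M)$, with $M=CN(\|\mathbf W\|D+\|\mathbf g'\|)$.

The vector $(g_i)_{i\in I}$ remains Gaussian. Its conditional covariance is $\succeq\sigma^2\mathbf I$, because the inverse of that covariance is a principal submatrix of $\operatorname{cov}(\mathbf g)^{-1}$. By Proposition 2, the conditional expected count on the piece is at most $C\log^n(2+M/\sigma)$. Finally,
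$$\mathbb E\|\mathbf g'\|\le\|\mathbf W\|\big(\|\boldsymbol\mu\|+\sqrt{N\|\boldsymbol\Sigma\|}\big).$$
Apply (8) and sum over the $CN$ pieces.

(ii) Fix a cell with core $\mathcal K$, and condition on $(t_l)_{l\notin\mathcal K}$. The reference is either in $\mathcal K$ or is the earliest sensor outside $\mathcal K$. So there are at most $|\mathcal K|+1$ candidates, and they are determined by the conditioning. We bound the count in the cell by the sum of the counts for all candidates.

Fix a candidate $j$ and one of its pieces. Since $I\subseteq\mathcal K\setminus\{j\}$, we may condition further on all $t_l$ with $l\notin I$. Then $(d_i)_{i\in I}$ is Gaussian with covariance $\sigma^2\mathbf I$, and the other measurements are fixed. Equation (9) holds with $\mathbf g=\mathbf d$, and with
$$M\le\overline M\equiv CN\big(D+\max_{i,l}|t_i-t_l|\big).$$
By Proposition 2, the expected count in the cell is at most $C\,\mathbb E\log^n(2+\overline M/\sigma)$. Since $\mathbb E\overline M\le CN(D+N\sigma)$, the result follows from (8) by summing over the cells. □

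The first consequence involves no randomness. It shows that a much larger number of local minimizers is possible only if most of them are extremely shallow.

**Corollary 1.** *Let Assumption 1 hold and let $\mathbf W=\mathbf I$. For every $\mathbf d$ and $\eta>0$, the number of pairwise disjoint wells of depth $\eta$ is at most*
$$CN\log^n\Big(N\Big(2+\frac{D(D+\|\mathbf d\|)}\eta\Big)\Big).$$

**Proof.** Replace $\mathbf d$ by $\mathbf d+\sigma\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian and $\sigma=\eta/(8ND)$. Up to a constant, this adds $-\sigma\boldsymbol\xi^T\boldsymbol\tau$ to $F$. With probability at least $1/2$ we have $\|\boldsymbol\xi\|_1\le2N$. Since $|\tau_i|\le D$, the added term then oscillates by at most $\eta/2$, so each well still contains a local minimizer. The number of wells is therefore at most $2\mathbb E\,\nu$, and Theorem 1(i) applies. □

The second consequence concerns T-NAM, run with the inner iteration rule of [1, Eq. (16)].

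**Corollary 2.** *Let Assumption 1 hold in model (FA). Over all starting points, the bounded runs of T-NAM have at most $\nu$ different limits, where $\nu$ obeys Theorem 1(ii). Almost surely, every bounded run whose limit is not a sensor converges R-linearly in the outer iterations.*

**Proof.** By [1, Theorem 1], a bounded run $\{\mathbf s^k\}$ converges to a critical point $\mathbf s^*$. This gives the first claim.

Iteration $k$ applies FISTA to a function $\Psi_k\ge F$ with $\Psi_k(\mathbf s^k)=F(\mathbf s^k)$. This function is a quadratic with bounded Hessian, plus a fixed multiple of the distance to the reference. By [1, Lemma 1 and Eqs. (B.9)–(B.10)], for large $k$ the inner iterations at least halve the gap $\Psi_k(\mathbf s^k)-\min\Psi_k$.

Let $\mathbf s^*\in\Omega$. Near $\mathbf s^*$, the $\Psi_k$ have uniformly bounded Hessians, and $\nabla\Psi_k(\mathbf s^k)=\nabla F(\mathbf s^k)$. So the gap is at least a fixed multiple of $\|\nabla F(\mathbf s^k)\|^2$. Almost surely $\mathbf s^*$ is non-degenerate. Hence there are $a_1,a_2>0$ such that, for large $k$,
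$$F(\mathbf s^k)-F(\mathbf s^{k+1})\ge a_1\|\mathbf s^k-\mathbf s^*\|^2\ge a_2\big(F(\mathbf s^k)-F(\mathbf s^*)\big)\ge0.$$
Thus $F(\mathbf s^k)-F(\mathbf s^*)$ decays geometrically, and so does $\|\mathbf s^k-\mathbf s^*\|$. □

## 4. A sublinear bound in the well-conditioned region

Theorem 1 uses the noise of only $n$ sensors at a time. In $\Omega_\lambda$, all sensors together move the gradient by about $\sigma\sqrt{\lambda N}$ in every direction. This masks the effect of any small group of nearby sensors, so fewer cells suffice.

**Theorem 2.** *Let Assumption 1 hold in model (G), with $\mathbf W=\mathbf I$, $\boldsymbol\Sigma=\sigma^2\mathbf I$ and $\|\boldsymbol\mu\|_\infty\le D$. For $0<\lambda\le1$, the expected number of critical points in $\Omega_\lambda$ is at most*
$$C\lambda^{-(n+3)/2}\sqrt N\,(1+D/\sigma)\,\Xi^{n+1}.$$

**Proof.** Let $m=\sqrt{\lambda N}/(8(1+D/\sigma))$. If $m<1$, the claim follows from Theorem 1(i). Let $m\ge1$. Then $\lambda N\ge64$ and $4m\le\lambda N/2$.

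*Coarse cells.* Open shells have Vapnik–Chervonenkis dimension at most $C$. By the $\varepsilon$-net theorem [18], some set $R$ of at most $C(N/m)\log N$ sensors meets every open shell that contains more than $m$ sensors. We add sensor 1 to $R$ and take the cells of Lemma 1 for $R$. As before, the uncovered points can be ignored.

For each cell, the shell with radii $a/\Lambda$ and $\Lambda b$ misses $R$. So at most $m$ sensors are neither inner nor outer, and we call them *exceptional*. Let $\mathbf J_0$ be $\mathbf J$ with the exceptional rows set to zero. By Lemma 2, its entries are functions of $\mathbf y_0$ in $\mathcal H(C)$. On $\Omega_\lambda$,
$$\mathbf J_0^T\mathbf J_0\succeq(\lambda N-4m)\mathbf I\succeq\tfrac12\lambda N\mathbf I.$$

*Pieces.* Cut the unit cube of $\mathbf y_0$ into $C\lambda^{-(n+2)/2}$ subcubes of side at most $\delta=c\sqrt\lambda$. This splits the part of $\Omega_\lambda$ in the cell into pieces. In a non-empty piece, let $\mathbf y^*$ be the value of $\mathbf y_0$ at one point, and use the coordinates $\mathbf y=(\mathbf y_0-\mathbf y^*)/\delta$.

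Let the columns of $\mathbf B$ be an orthonormal basis of the range of $\mathbf J_0$ at that point. The exceptional rows of $\mathbf B$ vanish, so $\boldsymbol\Gamma\equiv\mathbf J^T\mathbf B=\mathbf J_0^T\mathbf B$. At $\mathbf y=\mathbf 0$, the singular values of $\boldsymbol\Gamma$ are at least $\sqrt{\lambda N/2}$. By Cauchy's estimates, $\boldsymbol\Gamma$ changes by at most $C\delta\sqrt N$ on the polydisc in $\mathbf y$. For small $c$, it follows that $\|\boldsymbol\Gamma^{-1}\|\le4/\sqrt{\lambda N}$ there.

*Counting.* Put $\boldsymbol\xi=\mathbf B^T\mathbf d$ and $\mathbf d^\perp=\mathbf d-\mathbf B\boldsymbol\xi$. These vectors are independent, and $\boldsymbol\xi$ has covariance $\sigma^2\mathbf I$. Also, $d_l=d_l^\perp$ for exceptional $l$. Equation (1) becomes

$$\boldsymbol\xi=\boldsymbol\Gamma^{-1}\mathbf J_0^T(\boldsymbol\tau-\mathbf d^\perp)+\sum_{l\text{ exceptional}}(\tau_l-d_l)\,\boldsymbol\Gamma^{-1}\nabla\tau_l.$$

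Condition on $\mathbf d^\perp$. The first term is a function of $\mathbf y$ with components in $\mathcal H(M_0)$, where $M_0=CN(D+\|\mathbf d^\perp\|)$. The $l$-th term is a function of the elementary map $(\mathbf y,\tau_l/D,\nabla\tau_l/2)$, with
$$M_l=C(D+|d_l|)/\sqrt{\lambda N}.$$
By Minkowski's inequality and the choice of $m$, the $2n$-th moment of $1+\sum_{l\ge1}M_l/\sigma$ is at most $C$. Proposition 2, the Cauchy–Schwarz inequality and (8) then bound the expected count on the piece by $C\Xi^n$. There are at most $C\lambda^{-(n+2)/2}(N/m)\log N$ pieces, which gives the result. □

## 5. Arrays with many local minimizers

We now show that large counts occur for measurements $\mathbf d=\boldsymbol\tau(\mathbf s^{\rm true})+\boldsymbol\epsilon$ that come from a true source. In this section $\mathbf W=\mathbf I$ and sensor 1 is the reference.

**Theorem 3.** *For every $n\ge2$ there is $c>0$ such that the following holds for all sufficiently large $N$.*

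*(i) There are an array satisfying Assumption 1 and a source with the following property. Whenever $\|\boldsymbol\epsilon\|_\infty\le cD/N$, all $d_i$ are positive, and $F$ has at least $cN/\log^2N$ disjoint wells of depth $cD^2/N$. None of these wells contains a global minimizer.*

*(ii) For every $0<\vartheta\le1$, there are an array satisfying Assumption 1 and a source with the following property. If $\boldsymbol\epsilon\sim\mathrm{Normal}(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma=\vartheta D$, then with probability at least $1/2$, $F$ has at least*
$$c\min\Big\{\frac N{\log^2N},\ \frac{\sqrt N\,D}{\sigma\log^{5/2}N}\Big\}$$
*local minimizers in $\Omega_\lambda$, where $\lambda=c/\log^2N$.*

**Remark 2.** Part (i) covers exact measurements. It also shows that Theorem 1(ii) is sharp up to logarithmic factors at $\sigma=D/(N\log N)$, and that Corollary 1 is sharp in the same sense at $\eta=cD^2/N$. Now let $\sigma\le D$, with $D/\sigma$ polynomially bounded in $N$, and take $\lambda$ as in part (ii). For white noise and a true source, Theorems 1–3 show that the largest possible expected count in $\Omega_\lambda$ is $\min\{N,\sqrt ND/\sigma\}$, up to powers of $\log N$.

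**Proof of Theorem 3.** We first use exact measurements and allow sensors to coincide. Write $\mathbf s=(x,\mathbf z)\in\mathbb R\times\mathbb R^{n-1}$, and put $\mathbf p_1=\mathbf 0$ and $\mathbf s^{\rm true}=(-1,\mathbf 0)$.

*The array.* Let $q^2=c_1/\log N$, with a small constant $c_1$ fixed below. Let $m$ be the largest integer with
$$1+2(n-1)m+Z/2\le N,\qquad\text{where }Z=(n-1)mq^4.$$
Then $Z$ has order $N/\log^2N$. Place $m$ sensors at each of the points $\pm q\mathbf e_k$, $k=2,\dots,n$, where the $\mathbf e_k$ are the coordinate vectors.

On the positive $x$-axis, each of these sensors has $\tau=g(x)\equiv\sqrt{x^2+q^2}-x$, and its measurement is $g(1)$. Define
$$h(x)=-\frac{(n-1)m\,(g(x)-g(1))\,g'(x)}{2x}.$$
Since $g(x)=q^2/(2x)+\mathcal O(q^4)$ in $C^2[\frac12,1]$, we have
$$h(x)=Z\Big(\frac{1-x}{8x^4}+\mathcal O(q^2)\Big)\quad\text{in }C^1[\tfrac12,1].$$
Thus, for large $N$,

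$$h(1)=0,\qquad h(\tfrac12)\ge0.9Z,\qquad Z/10\le-h'\le11Z\ \text{ on }[\tfrac12,1].\tag{10}$$

Fix an integer $1\le w\le N^{3/5}$ and let $K=\lfloor Z/(2w)\rfloor$. For $l=1,\dots,K$, place $w$ sensors at $(\xi_l,\mathbf 0)$, where $\xi_l\in(\frac12,1)$ solves $h(\xi_l)=(l-\frac12)w$. Place the remaining sensors, at most $w+2n$ of them, at $(\frac14,\mathbf 0)$. Note that $\frac12<D<2$.

*Along the axis.* A sensor at $(\xi,\mathbf 0)$ with $\xi>0$ has measurement $\xi$. Its residual at $(x,\mathbf 0)$, $x>0$, is $-2\min\{x,\xi\}$. Summing over these axis sensors,
$$F(x,\mathbf 0)=(n-1)m\,(g(x)-g(1))^2+2\sum_\xi\min\{x,\xi\}^2.$$
Let $X_l=\{x\in[\frac12,1]:|h(x)-lw|\le w/4\}$, and let $x_l\in X_l$ solve $h(x_l)=lw$. Exactly $lw$ sensors lie to the right of $X_l$, so
$$\partial_xF(x,\mathbf 0)=4x\,(lw-h(x))\quad\text{on }X_l.$$
By (10), the interval $X_l$ has length at most $5w/Z$. The function $F(\cdot,\mathbf 0)$ attains its minimum over $X_l$ at $x_l$. At both endpoints it is larger by at least
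$$\frac2{11Z}\int_0^{w/4}t\,dt=\frac{w^2}{176Z}.$$

*Across the axis.* Expanding in $q$, the off-axis sensors contribute
$$m\big(q^2\|\mathbf z\|^2/\|\mathbf s\|^2+\mathcal O(q^3)\big)$$
to $F$, with the error measured in $C^2$. For $x\in[\frac12,1]$ and $\|\mathbf z\|\le c$, the Hessian of this contribution in $\mathbf z$ is therefore $\succeq mq^2\mathbf I$. By symmetry, its $\mathbf z$-gradient vanishes at $\mathbf z=\mathbf 0$.

For an axis sensor, the residual $f$ satisfies
$$-f(x,\mathbf z)\ge-f(x,\mathbf 0)-\frac{\|\mathbf z\|^2}{2|x-\xi|},\qquad 0\le-f(x,\mathbf 0)\le2.$$
By convexity of the square, $\frac12f^2$ drops by at most $\|\mathbf z\|^2/|x-\xi|$. For $x\in X_l$, (10) gives $\sum_\xi|x-\xi|^{-1}\le CZ\log N$. Hence, for $c_1$ small enough,
$$F(x,\mathbf z)\ge F(x,\mathbf 0)+\big(\tfrac12mq^2-CZ\log N\big)\|\mathbf z\|^2\ge F(x,\mathbf 0)+Z\|\mathbf z\|^2.$$

The interiors of the $K$ disjoint boxes $X_l\times\{\|\mathbf z\|\le w/Z\}$ are thus wells of depth $w^2/(176Z)$. Each box has diameter at most $6w/Z$ and lies at distance at least $c/N$ from the sensors.

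*Perturbation.* Displace the sensors slightly to make them distinct, and recompute the exact measurements. Assumption 1 then holds, and the depth remains at least $w^2/(200Z)$. Errors $\boldsymbol\epsilon$ add $-\boldsymbol\epsilon^T\boldsymbol\tau$ to $F$, up to a constant. So the depth remains at least $w^2/(400Z)$ provided that

$$\|\mathbf J(\mathbf s)^T\boldsymbol\epsilon\|\le10^{-4}w\quad\text{on all boxes}.\tag{11}$$

(i) Take $w=1$. Then (11) follows from $\|\mathbf J^T\boldsymbol\epsilon\|\le2N\|\boldsymbol\epsilon\|_\infty$. The exact measurements are at least $q^2/4$, so all $d_i$ are positive. On the boxes, $K$ axis sensors have residuals of modulus at least $1/2$, whereas $F(\mathbf s^{\rm true})\le1$. So no box contains a global minimizer.

(ii) Each entry of $\mathbf J(\mathbf s)^T\boldsymbol\epsilon$ is a centered Gaussian with variance at most $4N\sigma^2$. Each $\nabla\tau_i$ is $CN$-Lipschitz on each box. Take a union bound over an $N^{-2}$-net of the boxes, which has at most $CN^{2n}$ points. It shows that, with probability at least $1/2$,
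$$\|\mathbf J^T\boldsymbol\epsilon\|\le C\sigma\sqrt{N\log N}\quad\text{on all boxes}.$$
So (11) holds for $w=\lceil C\vartheta\sqrt{N\log N}\,\rceil$, and $K\ge Z/(4w)$ gives the stated count.

It remains to check that the boxes lie in $\Omega_\lambda$. On the axis, before the displacement, the off-axis sensors have gradients $g'(x)\mathbf e_1\mp q(x^2+q^2)^{-1/2}\mathbf e_k$. These alone give $\mathbf J^T\mathbf J\succeq cNq^4\mathbf I$. Within a box they change by $\mathcal O(w/Z)=o(q^2)$, so the bound persists with a smaller $c$. □

## 6. Conclusion

In fixed dimension and under Assumption 1, Gaussian noise leaves the TDoA least squares function with at most nearly linearly many critical points on average. This holds for the unweighted and the ML objectives, and for a reference chosen by first arrival. The rate is optimal up to logarithmic factors. For white noise and the unweighted objective, we also determined, up to such factors, how the count in the well-conditioned region falls as the noise grows.

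We did not bound the number of all critical points polynomially for every measurement vector. Removing the dependence on $\sigma$ from Theorem 1 would give such a bound for non-degenerate critical points. The correct power of the logarithm also remains open.

## Appendix A. Proof of Lemma 1

Let $P_k=R$ for all sufficiently negative integers $k$. Inductively, let $P_{k+1}$ be a maximal subset of $P_k$ whose points are at mut distances at least $2^{k+1}$. Then $P_k$ is $2^k$-separated, and every point of $R$ is within $2^{k+1}$ of $P_k$.

Put $\Lambda'=32\Lambda$. Call a pair $(\mathbf p,k)$ with $\mathbf p\in P_k$ *busy* if some $\mathbf q\in R$ satisfies
$$2^k/\Lambda'\le\|\mathbf q-\mathbf p\|\le\Lambda'2^k.$$

We claim that there are at most $C|R|$ busy pairs. Let $\ell=\lceil\log_2\Lambda'\rceil+2$. Given a busy pair, choose $\mathbf q'\in P_{k-\ell}$ within $2^{k-\ell+1}$ of $\mathbf q$. Then $\mathbf q'\ne\mathbf p$ and $\|\mathbf q'-\mathbf p\|<2^{k+\ell}$. So one of $\mathbf p,\mathbf q'$ leaves the nets at a level in $(k-\ell,k+\ell]$, and we charge the pair to that point. Each point leaves at most once, so it is charged from at most $2\ell$ levels. By separation, it is charged at most $C$ times from each level. This proves the claim.

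Let $\mathbf s\notin R$, and choose $k$ with $2^{k+3}\le\operatorname{dist}(\mathbf s,R)<2^{k+4}$. Some $\mathbf p\in P_k$ satisfies $2^{k+2}<\|\mathbf s-\mathbf p\|<2^{k+5}$.

Suppose first that $(\mathbf p,k)$ is not busy. Let $[k_1,k_2]\ni k$ be the maximal run of levels at which $\mathbf p$ belongs to the net and is not busy, where infinite endpoints are allowed. The shell with center $\mathbf p$ and radii $2^{k_1+2}$ and $2^{k_2+5}$ contains $\mathbf s$ and is a cell for $R$. The number of such runs is at most $|R|$ plus the number of busy pairs.

Suppose next that $(\mathbf p,k)$ is busy. Cover the set
$$\{\mathbf s':\|\mathbf s'-\mathbf p\|\le2^{k+5},\ \operatorname{dist}(\mathbf s',R)\ge2^{k+3}\}$$
by $C$ open balls of radius $2^{k+3}/\Lambda$ centered in this set. All sensors of $R$ are outer for these balls. Their centers are within $1024\Lambda D$ of $\mathbf p$, since $2^k\le\Lambda'D$. With their centers removed, the balls are cells. □

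## Appendix B. Proof of Lemma 3

Let $\Delta\subset\Omega$ be the set of points that are not regular. We use standard facts on the dimension of semi-algebraic sets [17].

(i) If $\mathbf J\mathbf v=\mathbf 0$, then all $\mathbf u_i^T\mathbf v$ equal a common value $\beta$. If $\beta=0$ and $\mathbf v\ne\mathbf 0$, the sensors lie in a hyperplane, which is excluded. So at $\mathbf s\in\Delta$ the kernel of $\mathbf J$ is one-dimensional, and it is spanned by a vector $\mathbf v$ with

$$(\mathbf s-\mathbf p_i)^T\mathbf v=r_i\quad\text{for all }i.\tag{B.1}$$

Here $\|\mathbf v\|>1$, since otherwise all $\mathbf u_i$ equal $\mathbf v$ and the sensors are collinear.

Equation (B.1) cannot hold at a point of $\Omega$ in the convex hull of the sensors. Hence some $n\times n$ minor of $\mathbf J$ is a non-zero analytic function on the connected set $\Omega$, and $\dim\Delta\le n-1$.

For $\mathbf s\in\Delta$, define $\mathbf h$ by
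$$h_i=\mathbf v^T\nabla^2\tau_i\,\mathbf v=(\|\mathbf v\|^2-1)(1/r_i-1/r_1).$$
We claim that $\mathbf h$ is not in the range of $\mathbf J$. If $\mathbf h=\mathbf J\mathbf w$, then $(\|\mathbf v\|^2-1)/r_i-\mathbf u_i^T\mathbf w$ has the same value $\gamma$ for all $i$. Multiplying by $r_i$ and using (B.1) gives
$$(\mathbf s-\mathbf p_i)^T(\mathbf w+\gamma\mathbf v)=\|\mathbf v\|^2-1>0\quad\text{for all }i.$$
This places the sensors in a hyperplane, a contradiction.

Consider the pairs $(\mathbf s,\mathbf d)$ with $\mathbf s\in\Delta$ that satisfy both (1) and $\mathbf h^T\mathbf W(\boldsymbol\tau-\mathbf d)=0$. For each $\mathbf s$, these are $n$ independent affine conditions on $\mathbf d$. The pairs therefore form a semi-algebraic set of dimension at most $(n-1)+(N-1-n)=N-2$. Its projection to $\mathbf d$ is a null set.

At every other solution of (1), the derivative of $\nabla F$ with respect to $(\mathbf s,\mathbf d)$ is onto. At a regular point, the derivative in $\mathbf d$ is already onto. On $\Delta$, that derivative has range $\mathbf v^\perp$, and
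$$\mathbf v^T\nabla^2F\,\mathbf v=\mathbf h^T\mathbf W(\boldsymbol\tau-\mathbf d)\ne0.$$
These solutions lie on a smooth manifold of dimension $N-1$. Its projection to $\mathbf d$ is singular exactly where $\nabla^2F$ is singular. Sard's theorem completes the proof of (i).

(ii) Consider all tuples $(\mathbf s,\mathbf v,\mathbf p_1,\dots,\mathbf p_N,\mathbf d)$ with $\mathbf s\in\Omega$ that satisfy Assumption 1, (B.1) and (1). The pair $(\mathbf s,\mathbf v)$ has $2n$ parameters. Given it, each sensor lies on a cone of dimension at most $n-1$. Given the sensors too, $\mathbf d$ lies in an affine space of dimension $N-n$. So this semi-algebraic set has dimension at most
$$2n+N(n-1)+N-n=Nn+n<Nn+N-1.$$
Its projection to the space of arrays and measurements is null, and Fubini's theorem gives the claim. □

## Appendix C. Proof of Proposition 2

Multiply $\boldsymbol\Phi$ and $\boldsymbol\xi$ by $\operatorname{cov}(\boldsymbol\xi)^{-1/2}$. This replaces each $M_l$ by at most $\sqrt nM_l/\sigma$. So we may assume that $\sigma=1$ and that $\boldsymbol\xi$ has identity covariance. Let $\mathbf a$ be its mean, and let $\gamma$ be the standard normal density. By the area formula [19], the expected count equals

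$$\int_E|\det\boldsymbol\Phi'(\mathbf s)|\prod_{i=1}^n\gamma(\Phi_i(\mathbf s)-a_i)\,d\mathbf s.\tag{C.1}$$

Expand each component into homogeneous polynomials, $H_i^l=\sum_kH_{i,k}^l$. Cauchy's estimate, applied to $t\mapsto H_i^l(t\mathbf y)$, gives $|H_{i,k}^l|\le M_l2^{-k}$ on the unit cube. Put
$$k_0=\lceil\log_2(2+M_0)\rceil,\qquad P_i=\sum_{k\le k_0}H_{i,k}^0,\qquad\Theta=1+\sum_{l\ge1}M_l.$$
Then $|\Phi_i-P_i\circ\mathbf y^0|\le\Theta$ on $E$.

At each point of $E$, the row $\nabla\Phi_i$ is the absolutely convergent sum of the gradients of the following functions $\psi$. To each of them we attach a degree and a weight $\omega:\mathbb R\to[0,1]$.

- The function $\psi=P_i\circ\mathbf y^0$ has degree $k_0$ and weight $\omega(t)=\max_{|e|\le\Theta}\gamma(t-a_i+e)$. Here $\int\omega\le2\Theta$.
- The functions $\psi=H_{i,k}^l\circ\mathbf y^l$ occur for $l=0$, $k>k_0$, and for $l\ge1$, $k\ge1$. Each has degree $k$, and its weight is the indicator of $[-M_l2^{-k},M_l2^{-k}]$.

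In every case, $\gamma(\Phi_i-a_i)\le\omega(\psi)$ on $E$.

Expand the determinant in (C.1) multilinearly in its rows. Each term selects one function $\psi_i$ for each row. The map $\boldsymbol\psi=(\psi_1,\dots,\psi_n)$ is polynomial in at most $n$ of the maps $\mathbf y^l$, which together have length at most $nL$. The area formula and (2) give

$$\int_E|\det\boldsymbol\psi'|\prod_{i=1}^n\omega_i(\psi_i)\,d\mathbf s\le2^{nL}\prod_{i=1}^n\Big(\deg\psi_i\int\omega_i\Big).$$

Summing over all selections bounds (C.1) by

$$2^{nL}\Big(2\Theta k_0+2M_0\sum_{k>k_0}k2^{-k}+2\sum_{l\ge1}M_l\sum_{k\ge1}k2^{-k}\Big)^n.$$

Since $\sum_{k>k_0}k2^{-k}=(k_0+2)2^{-k_0}$ and $M_02^{-k_0}\le1$, this is at most $2^{nL}(12\,\Theta k_0)^n$, as required. □
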